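\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}

\title[Inapproximability of the maximal tensor diagonal]{Almost polynomial inapproximability of the maximal tensor diagonal under the exponential time hypothesis}
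\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A69, 65F99, 68Q17}
\keywords{Tensor diagonalization, Jacobi-type methods, spectral norm, hardness of approximation}

\begin{abstract}
For a real $n\times\cdots\times n$ tensor of a fixed order $d\geq3$ we consider the largest sum of squares of the diagonal entries that can be reached by orthogonal transformations.
Assuming the exponential time hypothesis, we prove that no polynomial-time algorithm approximates this maximum within the factor $n^{1/(\log\log n)^c}$, where $c$ is an absolute constant.
The gap version of the hypothesis excludes every factor $n^{o(1)}$.
The same bounds hold for symmetric and antisymmetric tensors, and when only a prescribed number of diagonal entries is counted.
In particular, they hold for the spectral norm of a third-order tensor.
\end{abstract}

\maketitle

\section{Introduction}

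Two orthogonal transformations bring any matrix to a diagonal form, and they can be computed efficiently. For a tensor $\calA\in\RR^{n\times\cdots\times n}$ of order $d\geq3$ such a form rarely exists. The usual substitute for the SVD is a factorization
\begin{equation}\label{decomp}
\calA=\calS\times_1U_1\times_2U_2\cdots\times_dU_d
\end{equation}
with orthogonal $U_1,\ldots,U_d$, chosen so that the diagonal of the core $\calS$ carries as much weight as it can. We denote the optimal weight by
\begin{equation}\label{objective}
F(\calA)=\max_{U_1,\ldots,U_d}\|\diag(\calS)\|^2 .
\end{equation}
This objective is used as a contrast function in independent component analysis~\cite{Com94}.

Problem~\eqref{objective} is commonly treated by plane rotations. Moravitz Martin and Van Loan~\cite{MVL08} proposed a Jacobi-type method for $d=3$, and Li, Usevich and Comon~\cite{LUC18,LUC19} analyzed such methods for symmetric tensors. Begovi\'c Kova\v{c}~\cite{Beg21} gave an algorithm for general tensors that rotates one mode at a time, together with a convergence analysis; see also~\cite{BB21,HBKI26}. Her convergence theorem concerns stationary points. It leaves open how the computed diagonal compares with the best one. One would like to know whether some pivot strategy, some initialization, or an altogether different efficient method can guarantee a fixed fraction of $F(\calA)$.

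In this paper we show that, under standard complexity assumptions, even much weaker guarantees are impossible. Let $d\geq3$ be fixed.
\begin{itemize}
\item Under the exponential time hypothesis (ETH), no polynomial-time algorithm approximates $F$ within $n^{1/(\log\log n)^c}$, for an absolute constant $c$.
\item Under its gap version (Gap-ETH), for every $K$ there is $\delta>0$ such that no algorithm with running time $O(n^K)$ approximates $F$ within $n^\delta$.
\item Under the planted clique hypothesis, no polynomial-time algorithm approximates $F$ within $n^{1/50}$.
\end{itemize}
In fact, it is hard to tell a tensor for which half of the diagonal can be made large from one for which all entries of all cores are small. Therefore, the bounds extend to trace maximization, and to the sum of squares of $r$ diagonal entries, $1\leq r\leq n$, which is the objective of the low-rank orthogonal approximation~\cite{CS09}.

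The closest earlier results concern $r=1$, that is, the spectral norm. Hillar and Lim~\cite{HL13} proved that it is NP-hard to compute, using the Motzkin--Straus theorem~\cite{MS65}. That argument excludes only factors that tend to one. Under ETH, Harrow and Montanaro~\cite{HM13} excluded constant factors, and the repetition arguments of~\cite{HM13,BBH12} give factors of the form $2^{(\log n)^{1/2-\epsilon}}$. To our knowledge this was the largest factor known for a fixed order under a worst-case assumption, so our first two bounds are new for $r=1$ as well. Polynomial factors for the spectral norm are known under average-case conjectures~\cite{FK08,BV09,THZ26}, and our third bound is deduced from~\cite{FK08,BV09}.

The proof has two parts. First, we attach to a graph a third-order tensor whose spectral norm depends exponentially on the reciprocal of the clique number. This alone says little about~\eqref{objective}, because one large diagonal entry can be outweighed by the other $n-1$. Second, we extend an arbitrary tensor to a polynomially larger one in which half of the diagonal can be made comparable to the spectral norm.

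Our lower bounds are conditional, and we do not prove NP-hardness. They concern the relative accuracy of the maximum~\eqref{objective}, not that of the minimal off-norm. They also do not match the upper bound, which is the factor $3n$ for $d=3$.

Section~\ref{sec:problem} contains the precise problem, the hypotheses and the two constructions. The lower bounds are proved in Section~\ref{sec:hard}, and Section~\ref{sec:deflation} compares them with what deflation achieves. Symmetric and antisymmetric tensors are treated in Section~\ref{sec:structured}.

\section{The maximization problem}\label{sec:problem}

\subsection{Preliminaries and notation}

Mode products, matricizations and fibers are as in~\cite{KB09}. The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the operator norm of a matrix. We identify a tensor $\calX$ with its multilinear form. Its \emph{spectral norm} is
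$$\|\calX\|_\sigma=\max\{\calX(u_1,\ldots,u_d) \ : \ \|u_1\|=\cdots=\|u_d\|=1\}.$$
The entries of the core in~\eqref{decomp} are the values of $\calA$ on the columns of $U_1,\ldots,U_d$. Hence, none of them exceeds $\|\calA\|_\sigma$ in absolute value.

Logarithms are natural unless a base is shown. Shannon entropy is denoted by $H$ and mutual information by $I$. For the chain rule and for the inequalities of Fano and Pinsker see~\cite{CT06}.

We need two classical facts. The first one is the Motzkin--Straus theorem~\cite{MS65}. If a graph has no clique with more than $\omega$ vertices, then every nonnegative function $\mu$ on its vertices satisfies
\begin{equation}\label{MS}
\sum_{x\not\sim y}\mu(x)\mu(y)\geq\frac1\omega\Big(\sum_x\mu(x)\Big)^2 .
\end{equation}
Here the sum runs over the ordered pairs of nonadjacent vertices, including the pairs with $x=y$.

The second one is Weil's bound~\cite[Theorem 5.38]{LN97}. Let $q$ be a power of two, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$ be the canonical additive character of the field $\FF_q$. Every polynomial $g\in\FF_q[x]$ of odd degree satisfies
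\begin{equation}\label{Weil}
\Big|\sum_{x\in\FF_q}\chi(g(x))\Big|\leq(\deg g-1)\sqrt q .
\end{equation}

\subsection{Problem description}

An algorithm \emph{approximates} a nonnegative quantity $\Phi$ \emph{within the factor} $\alpha(n)$ if, for all large $n$ and all integer $n\times\cdots\times n$ tensors $\calA$, it returns a number between $\Phi(\calA)/\alpha(n)$ and $\Phi(\calA)$. A method that finds good matrices in~\eqref{decomp} also gives such a number for $\Phi=F$, so it suffices to prove lower bounds for the value.

For a function $\gamma(n)\geq1$, the problem $\Gap(d,\gamma)$ is the following. We are given a rational $\tau>0$ and an $n\times\cdots\times n$ tensor $\calA$ of order $d$, with integer entries of absolute value at most $n^d$. We have to distinguish between two cases.
\begin{itemize}
\item[(Y)] There is a factorization~\eqref{decomp} in which at least $n/2$ diagonal entries of $\calS$ are greater than or equal to $\tau$.
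\item[(N)] $\|\calA\|_\sigma<\tau/\gamma(n)$.
\end{itemize}

By a \emph{formula} we mean a conjunction of clauses with three literals each. Its \emph{value} is the largest fraction of the clauses that one assignment satisfies. We use the following hypotheses.
\begin{itemize}
\item \emph{ETH}~\cite{IP01}. We need only its consequence~\cite{IPZ01} that satisfiability of formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.
\item \emph{Gap-ETH}~\cite{Din16,MR17}. There are $\epsilon,\eta\in(0,1)$ such that satisfiable formulas with $m$ clauses cannot be distinguished from those of value at most $1-\eta$ in time $O(2^{\epsilon m})$.
\item \emph{Planted clique hypothesis}. For every $\epsilon>0$, no polynomial-time algorithm distinguishes, with error probability $o(1)$, the random graph $G(N,1/2)$ from the same graph with a clique added on $\lceil N^{1/2-\epsilon}\rceil$ random vertices.
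\end{itemize}
Our reductions are deterministic. Thus, the results also cover randomized algorithms if the hypotheses are assumed for such algorithms.

\subsection{Construction of the hard tensors}

Let $G$ be a graph and $\ell\geq1$. The \emph{clique tensor} $\calC=\calC(G,\ell)$ is a third-order tensor. Its first two indices $X,Y$ run over the $\ell$-element sets of vertices, and its third index $T$ runs over the $2\ell$-element sets. The entries are
\begin{equation}\label{clique}
\calC_{XYT}=\begin{cases}1,&\text{if $T=X\cup Y$ and $T$ is a clique},\\0,&\text{otherwise}.\end{cases}
\end{equation}
In the first case $X$ and $Y$ are necessarily disjoint.

Next, let $\calB\in\RR^{N\times\cdots\times N}$ be any tensor of order $d\geq3$, and let $q$ be a power of two such that
\begin{equation}\label{qsize}
q\geq(40dN^5)^2 .
\end{equation}
For $x\in\FF_q$ set
$$a(x)=\big(\chi(x^3),\chi(x^5),\ldots,\chi(x^{2N+1})\big)^T\in\{-1,1\}^N .$$
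Define a tensor $\hat\calA$ with the indices $x_1,\ldots,x_d\in\FF_q$ by
\begin{equation}\label{extension}
\hat\calA_{x_1\ldots x_d}=\begin{cases}\calB(a(x_1),\ldots,a(x_d)),&\text{if }x_1+\cdots+x_d=0,\\0,&\text{otherwise}.\end{cases}
\end{equation}
The \emph{extension} of $\calB$ is the tensor $\calA$ obtained by padding $\hat\calA$ with zeros to the dimension $n=2q$ in each mode.

The two constructions are combined in Algorithm~\ref{agm:reduction}.

\begin{Algorithm}\label{agm:reduction}
\hrule\vspace{1ex}
\emph{From a formula to a tensor}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State \textbf{Input:} a formula with $m$ clauses, an integer $2\leq t\leq m$.
\State \textbf{Output:} a tensor $\calA$ of order $d$.
\State Take the $3m$ occurrences of literals as the vertices of $G$.
\State Join two vertices if they lie in different clauses and are not complementary.
\State Set $\ell=\lfloor m/t\rfloor$ and $N=\binom{3m}{2\ell}$.
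\State Form $\calC=\calC(G,\ell)$ and pad it with zeros to the size $N\times N\times N$.
\State Set $\calB=\calC\otimes e_1\otimes\cdots\otimes e_1$, with $d-3$ factors $e_1\in\RR^N$.
\State Return the extension of $\calB$, with the smallest admissible $q$.
\end{algorithmic}
\hrule
\end{Algorithm}

We record three properties of this algorithm.
\begin{itemize}
\item The clique number of $G$ equals $m$ times the value of the formula.
\item We have $\|\calB\|_\sigma=\|\calC\|_\sigma$.
\item For fixed $d$ we have $n=O(N^{10})$. The entries of $\calA$ are integers bounded by $N^d$ in absolute value, and the running time is polynomial in $n$.
\end{itemize}

\section{Inapproximability results}\label{sec:hard}

\subsection{Spectral norm of the clique tensor}

Let $\omega$ be the clique number of $G$. The next theorem shows that
$$\|\calC(G,\ell)\|_\sigma^2=4^\ell\exp\big(-(1+o(1))\ell^2/\omega\big)\qquad\text{for }\sqrt{\omega\log\omega}\ll\ell\ll\omega,$$
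regardless of the number of vertices.

\begin{Theorem}\label{tm:clique}
Let $\calC=\calC(G,\ell)$ and let $\omega>2\ell$ be a real number.
\begin{itemize}
\item[(i)] If $G$ has a clique with $\omega$ vertices, then
$$\|\calC\|_\sigma^2\geq\frac{4^\ell}{2\ell}\exp\Big(-\frac{\ell^2}{\omega-2\ell}\Big).$$
\item[(ii)] If $G$ has no clique with more than $\omega$ vertices, then
$$\|\calC\|_\sigma^2\leq4^\ell\exp\Big(-\big(1-3\sqrt{\ell/\omega}\,\big)\frac{\ell^2}{\omega}\Big).$$
\end{itemize}
\end{Theorem}

Indexing by large subsets is the birthday repetition of~\cite{AIM14,MR17}. Manurangsi~\cite{Man17} used it, in the same range of parameters as we do, to prove almost polynomial hardness of the densest $k$-subgraph problem. Soundness proofs based on the chain rule appear in~\cite{BH13,BKRW17}. The additional difficulty here is that the spectral norm has no cardinality constraint, so a maximizer is free to concentrate on a few sets. We show that it gains nothing by doing so.

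The first lemma is an instance of the well-known duality between multilinear inequalities and entropy inequalities, cf.~\cite{CC09}.

\begin{Lemma}\label{lm:entropy}
If $\calC\neq0$, there is a random pair $(X,Y)$ of disjoint $\ell$-element sets such that $T=X\cup Y$ is always a clique and
$$\log\|\calC\|_\sigma^2=H(X\mid T)-I(X;Y).$$
\end{Lemma}

\begin{proof}
Since $\calC$ is nonnegative, $\sigma=\|\calC\|_\sigma$ is attained at nonnegative unit vectors $u,v,w$. By optimality, $\calC(\cdot,v,w)=\sigma u$, and similarly in the other two modes. Give the triple $(X,Y,T)$ the probability $\calC_{XYT}u_Xv_Yw_T/\sigma$. The three marginal distributions are then $u_X^2$, $v_Y^2$ and $w_T^2$. Taking the expected logarithm of the probability, and using that $T$ is a function of $(X,Y)$, we get
$$2H(X,Y)=\log\sigma^2+H(X)+H(Y)+H(T).$$
It remains to insert $H(X,Y)-H(T)=H(X\mid T)$ and $H(X)+H(Y)-H(X,Y)=I(X;Y)$.
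\end{proof}

Fix this distribution. List $X$ as $\mathbf x=(x_1,\ldots,x_\ell)$ and $Y$ as $\mathbf y=(y_1,\ldots,y_\ell)$, using two independent uniformly random orders. The law of $(\mathbf x,\mathbf y)$ does not change if either list is permuted. For $0\leq i,j<\ell$ and a vertex $v$ set
$$Z_{ij}=(x_1,\ldots,x_i;\,y_1,\ldots,y_j),$$
$$p_{ij}(v)=\Pr(x_\ell=v\mid Z_{ij}),\qquad p'_{ij}(v)=\Pr(y_\ell=v\mid Z_{ij}).$$
The expected overlap of these two conditional distributions is
$$\theta_{ij}=\EE\sum_v\min\{p_{ij}(v),p'_{ij}(v)\}\in[0,1].$$
A large overlap forces $X$ and $Y$ to be dependent, while a small overlap makes the splitting of $T$ predictable. These are the next two lemmas.

\begin{Lemma}\label{lm:large}
If $G$ has no clique with more than $\omega$ vertices, then for $0\leq k<\ell$,
$$I(X;Y)\geq(k+1)^2\theta_{kk}^2/\omega .$$
\end{Lemma}

\begin{proof}
The two orders are independent of each other and of $(X,Y)$, so $I(X;Y)=I(\mathbf x;\mathbf y)$. The chain rule in both arguments and the permutation invariance give
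\begin{equation}\label{chain}
I(X;Y)=\sum_{i,j=0}^{\ell-1}I(x_{i+1};y_{j+1}\mid Z_{ij})=\sum_{i,j=0}^{\ell-1}I(x_\ell;y_\ell\mid Z_{ij}).
\end{equation}

Condition on a value of $Z_{ij}$. Let $\pi$ be the probability that two independent vertices with the distributions $p_{ij}$ and $p'_{ij}$ are adjacent. The vertices $x_\ell$ and $y_\ell$ are adjacent with probability one. Hence, the relative entropy of their joint law with respect to the product of its marginals is at least $-\log\pi\geq1-\pi$. With $\mu=\min\{p_{ij},p'_{ij}\}$, inequality~\eqref{MS} yields
$$1-\pi\geq\sum_{x\not\sim y}\mu(x)\mu(y)\geq\frac1\omega\Big(\sum_v\mu(v)\Big)^2 .$$
Averaging over $Z_{ij}$ and using Jensen's inequality, we obtain $I(x_\ell;y_\ell\mid Z_{ij})\geq\theta_{ij}^2/\omega$.

For $i,j\leq k$ we have $p_{ij}=\EE(p_{kk}\mid Z_{ij})$ and $p'_{ij}=\EE(p'_{kk}\mid Z_{ij})$. The minimum is a concave function, so $\theta_{ij}\geq\theta_{kk}$. We keep these $(k+1)^2$ terms in~\eqref{chain} and drop the others, which are nonnegative.
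\end{proof}

\begin{Lemma}\label{lm:small}
For $0\leq k<\ell$,
$$H(X\mid T)\leq\ell\log4-(\ell-k)(1-\theta_{kk})^2 .$$
\end{Lemma}

\begin{proof}
Write $r=\ell-k$, $Z=Z_{kk}$ and $\theta=\theta_{kk}$. Given $T$, there are at most $(2\ell)!/(2r)!$ values of $Z$. Given $Z$, $T$ and $X$, there are $(r!)^2$ ways to complete the two lists. Therefore,
$$H(X\mid T)+2\log\ell!=H(\mathbf x,\mathbf y\mid T)\leq\log\frac{(2\ell)!}{(2r)!}+H(X\mid Z,T)+2\log r! .$$
Since $\binom{2\ell}{\ell}\leq4^k\binom{2r}{r}$, it follows that
\begin{equation}\label{split}
H(X\mid T)\leq k\log4+H(X\mid Z,T).
\end{equation}

Choose a vertex $V$ uniformly among the $2r$ vertices of $T$ that do not occur in $Z$. Let $b=1$ if $V\in X$, and $b=0$ otherwise. Given $Z$ and $T$, the set $X$ is determined by the membership indicators of those $2r$ vertices. By subadditivity of entropy,
\begin{equation}\label{subadd}
H(X\mid Z,T)\leq2r\,H(b\mid V,Z,T)\leq2r\,H(b\mid V,Z).
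\end{equation}
The permutation invariance implies
$$\Pr(b=1,V=v\mid Z)=\tfrac12p_{kk}(v),\qquad\Pr(b=0,V=v\mid Z)=\tfrac12p'_{kk}(v).$$
Thus, the best guess of $b$ from $(V,Z)$ is wrong with probability $\theta/2$. Let $h$ be the binary entropy function. The inequalities of Fano and Pinsker give
$$H(b\mid V,Z)\leq h(\theta/2)\leq\log2-\tfrac12(1-\theta)^2 .$$
Together with~\eqref{split} and~\eqref{subadd}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:clique}]
(i) In each mode take the unit vector that is constant on the subsets of the given clique and zero elsewhere. Since $\binom{\omega}{2\ell}\binom{2\ell}{\ell}=\binom{\omega}{\ell}\binom{\omega-\ell}{\ell}$, we get
$$\|\calC\|_\sigma^2\geq\binom{2\ell}{\ell}^2\binom{\omega}{2\ell}\binom{\omega}{\ell}^{-2}
=\binom{2\ell}{\ell}\prod_{i=0}^{\ell-1}\Big(1+\frac{\ell}{\omega-\ell-i}\Big)^{-1}.$$
Now use $\binom{2\ell}{\ell}\geq4^\ell/(2\ell)$ and $1+x\leq e^x$.

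(ii) We may assume that $\calC\neq0$. Set $\lambda=\sqrt{\ell/\omega}<1$ and $k=\ell-\lceil\lambda\ell\rceil$. Then $0\leq k<\ell$, $\ell-k\geq\lambda\ell$ and $k+1\geq(1-\lambda)\ell$. By Lemmas~\ref{lm:entropy}--\ref{lm:small},
$$\ell\log4-\log\|\calC\|_\sigma^2\geq c_1(1-\theta_{kk})^2+c_2\theta_{kk}^2\geq\frac{c_1c_2}{c_1+c_2},$$
where $c_1=\lambda\ell$ and $c_2=(1-\lambda)^2\ell^2/\omega$. As $c_2\leq\lambda c_1$, the right-hand side is at least
$$\frac{c_2}{1+\lambda}\geq(1-\lambda)^3\frac{\ell^2}{\omega}\geq(1-3\lambda)\frac{\ell^2}{\omega}.\qedhere$$
\end{proof}

\subsection{Diagonal of the extension}

The value of the form~\eqref{extension} does not change if all its arguments are multiplied entrywise by the same character of $\FF_q$. This turns one good $d$-tuple of vectors into $q$ of them, without any knowledge of that tuple.

\begin{Theorem}\label{tm:extension}
Let $\calA$ be the extension of a tensor $\calB$ of order $d\geq3$. Set $\kappa=q^{d/2-1}$, $L=d4^d$ and $c_d^*=1/(2L^d)$.
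\begin{itemize}
\item[(i)] We have $\|\calA\|_\sigma\leq2^d\kappa\|\calB\|_\sigma$.
\item[(ii)] There is a factorization~\eqref{decomp} in which $n/2$ diagonal entries of $\calS$ are at least $c_d^*\kappa\|\calB\|_\sigma$. If $\calB(z,\ldots,z)=\|\calB\|_\sigma$ for some unit vector $z$, one can take $U_1=\cdots=U_d$.
\end{itemize}
In particular, $F(\calA)$ equals $n^{d-1}\|\calB\|_\sigma^2$ up to factors that depend only on $d$.
\end{Theorem}

For $\xi\in\FF_q$ let $E_\xi$ be the $q\times N$ matrix whose row $x$ is $q^{-1/2}\chi(\xi x)a(x)^T$. Its columns are normalized words of a dual BCH code, a standard source of almost orthogonal vectors. The indicator of $x_1+\cdots+x_d=0$ equals $q^{-1}\sum_\xi\chi(\xi x_1)\cdots\chi(\xi x_d)$, so
\begin{equation}\label{fourier}
\hat\calA(u_1,\ldots,u_d)=\kappa\sum_{\xi\in\FF_q}\calB(E_\xi^Tu_1,\ldots,E_\xi^Tu_d).
\end{equation}
Set $\beta=2N/\sqrt q$. Condition~\eqref{qsize} says that $\beta N^4\leq1/(20d)$.

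\begin{Lemma}\label{lm:frames}
For all $\xi,\zeta\in\FF_q$ and $u\in\RR^q$,
$$\|E_\zeta^TE_\xi-\delta_{\zeta\xi}I_N\|_2\leq\beta N,\qquad
\sum_\xi\|E_\xi^Tu\|^2=N\|u\|^2,\qquad
\sum_\xi\|E_\xi^Tu\|^d\leq2^d\|u\|^d .$$
\end{Lemma}

\begin{proof}
The inner product of the $i$th column of $E_\xi$ and the $j$th column of $E_\zeta$ is
$$\frac1q\sum_x\chi\big((\xi+\zeta)x+x^{2i+1}+x^{2j+1}\big).$$
For $i=j$ it equals $\delta_{\zeta\xi}$. For $i\neq j$ its absolute value is at most $\beta$, by~\eqref{Weil}. This gives the first relation. It also shows that, for a fixed $i$, the $i$th columns of all $E_\xi$ form an orthonormal basis, which gives the second one.

Let $\|u\|=1$ and $\Lambda=\{\xi:\|E_\xi^Tu\|>1/N\}$. The second relation implies $|\Lambda|\leq N^3$. The matrices $E_\xi$, $\xi\in\Lambda$, have at most $N^4$ columns in total, so the Gram matrix of these columns has norm at most $1+\beta N^4\leq2$. Consequently, $\sum_{\xi\in\Lambda}\|E_\xi^Tu\|^2\leq2$ and
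$$\sum_\xi\|E_\xi^Tu\|^d\leq2^{d/2}+N^{2-d}\cdot N\leq2^{d/2}+1\leq2^d .$$
Here we used that $d\geq3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:extension}]
Write $\sigma=\|\calB\|_\sigma$. Padding does not change the spectral norm. Thus, assertion~(i) follows from~\eqref{fourier}, H\"older's inequality and Lemma~\ref{lm:frames}.

For~(ii), choose unit vectors with $\calB(z_1,\ldots,z_d)=\sigma$, and set $y_{k,\xi}=E_\xi z_k$. Then $\|y_{k,\xi}\|^2\leq1+\beta N\leq2$. We evaluate~\eqref{fourier} at $(y_{1,\xi},\ldots,y_{d,\xi})$. Since $\|E_\xi^Ty_{k,\xi}-z_k\|\leq\beta N$, the summand with the index $\xi$ is at least
$$\big(2-(1+\beta N)^d\big)\sigma\geq(2-e^{1/20})\sigma .$$
For the other summands we use H\"older's inequality and
$$\sum_{\zeta\neq\xi}\|E_\zeta^Ty_{k,\xi}\|^d\leq(\beta N)^{d-2}\cdot2N\leq\frac1{30}.$$
It follows that
\begin{equation}\label{good}
\hat\calA(y_{1,\xi},\ldots,y_{d,\xi})\geq0.9\,\kappa\sigma\qquad\text{for all }\xi\in\FF_q .
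\end{equation}

It remains to make the vectors orthonormal. We have $y_{k,\xi}(x)=q^{-1/2}\chi(\xi x)\varphi_k(x)$, where $\varphi_k(x)=a(x)^Tz_k$. Expand the average of $\varphi_k^4$ as a sum over four indices from $\{1,\ldots,N\}$. The terms in which the indices split into two equal pairs contribute at most $3$. Every other term involves a polynomial of odd degree at most $2N+1$, so~\eqref{Weil} applies. As the $\ell_1$ norm of $z_k$ is at most $\sqrt N$, we get
$$\frac1q\sum_x\varphi_k(x)^4\leq3+\beta N^2\leq4 .$$

Let $\psi_k(x)$ be the point of $[-L,L]$ closest to $\varphi_k(x)$, and set $\tilde y_{k,\xi}(x)=q^{-1/2}\chi(\xi x)\psi_k(x)$. From $|\varphi_k-\psi_k|\leq\varphi_k^2/(4L)$ we obtain
$$\|y_{k,\xi}-\tilde y_{k,\xi}\|\leq\frac1{2L},\qquad\|\tilde y_{k,\xi}\|\leq\|y_{k,\xi}\|\leq2 .$$
Replace the arguments in~\eqref{good} one at a time. By~(i), the total change is at most $d\cdot2^d\kappa\sigma\cdot2^{d-1}/(2L)=\kappa\sigma/4$. Hence,
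$$\hat\calA(\tilde y_{1,\xi},\ldots,\tilde y_{d,\xi})\geq\kappa\sigma/2 .$$

Finally, define $u_{k,\xi}\in\RR^{2q}$ by
$$u_{k,\xi}=\frac1{\sqrt q}\begin{bmatrix}\big(\chi(\xi x)\,\psi_k(x)/L\big)_{x\in\FF_q}\\[0.5ex]
\big(\chi(\xi x)\sqrt{1-\psi_k(x)^2/L^2}\,\big)_{x\in\FF_q}\end{bmatrix}.$$
Then $u_{k,\xi}^Tu_{k,\zeta}=q^{-1}\sum_x\chi((\xi+\zeta)x)=\delta_{\xi\zeta}$. Take these $q=n/2$ vectors as the first columns of an orthogonal matrix $U_k$. The tensor $\calA$ depends only on their upper halves, so
$$\calA(u_{1,\xi},\ldots,u_{d,\xi})=L^{-d}\hat\calA(\tilde y_{1,\xi},\ldots,\tilde y_{d,\xi})\geq c_d^*\kappa\sigma .$$
The matrix $U_k$ is built from $z_k$ alone, which proves the last claim in~(ii).
\end{proof}

\subsection{Inapproximability theorem}

We can now state the main result.

\begin{Theorem}\label{tm:main}
Let $d\geq3$ be fixed.
\begin{itemize}
\item[(i)] Under ETH, $\Gap(d,\gamma)$ has no polynomial-time algorithm for $\gamma(n)=n^{1/(\log\log n)^c}$, where $c$ is an absolute constant.
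\item[(ii)] Under Gap-ETH, there is $c'>0$ such that, for every $K\geq2$, $\Gap(d,\gamma)$ has no algorithm with running time $O(n^K)$ for $\gamma(n)=n^{c'/(K\log^2K)}$.
\item[(iii)] Under the planted clique hypothesis, $\Gap(d,\gamma)$ has no polynomial-time algorithm for $\gamma(n)=n^{1/50}$.
\end{itemize}
\end{Theorem}

The first two assertions come from two choices of $t$ in the following lemma.

\begin{Lemma}\label{lm:reduction}
For $d\geq3$ and $0<\eta<1$ there are positive constants $t_0,m_0,C$ with the following property. Let $m\geq m_0$ and $t_0\leq t\leq m^{1/3}$. Then the dimension of the tensor $\calA$ from Algorithm~\ref{agm:reduction} satisfies
\begin{equation}\label{size}
\frac{m}{4t}\leq\log n\leq C\,\frac{m\log t}{t}.
\end{equation}
Moreover, $\calA$ and a number $\tau$ can be computed in time $n^C$ such that a satisfiable formula gives the case~\emph{(Y)}, and a formula of value at most $1-\eta$ gives the case~\emph{(N)} with
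$$\gamma(n)=n^{\eta/(10Ct\log t)} .$$
\end{Lemma}

\begin{proof}
We have $m/(2t)\leq\ell\leq m/t$ and $2^\ell\leq N\leq(3et)^{2\ell}$. Together with $N\leq n=O(N^{10})$, this gives~\eqref{size}.

Let $s_+^2$ be the lower bound from Theorem~\ref{tm:clique}(i) for $\omega=m$. Let $s_-^2$ be the upper bound from Theorem~\ref{tm:clique}(ii) for $\omega=(1-\eta)m$. Both values of $\omega$ exceed $2\ell$ when $t_0$ is large, and
$$\log\frac{s_+^2}{s_-^2}=\frac{\ell^2}{m}\left(\frac{1-3\sqrt{\ell/((1-\eta)m)}}{1-\eta}-\frac1{1-2\ell/m}\right)-\log(2\ell).$$
As $\ell/m\to0$, the expression in the large parentheses tends to $\eta/(1-\eta)$. We choose $t_0$ so that it is at least $\eta$. Then
\begin{equation}\label{ratio}
\log\frac{s_+}{s_-}\geq\frac{\eta m}{8t^2}-\log(2m).
\end{equation}

Let $\tau$ be a power of two between $c_d^*\kappa s_+/4$ and $c_d^*\kappa s_+$. For a satisfiable formula we have $\|\calB\|_\sigma\geq s_+$, and Theorem~\ref{tm:extension}(ii) gives~(Y). For a formula of value at most $1-\eta$ we have $\|\calB\|_\sigma\leq s_-$, and Theorem~\ref{tm:extension}(i) gives
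$$\|\calA\|_\sigma\leq\frac{2^{d+2}}{c_d^*}\cdot\frac{s_-}{s_+}\,\tau<\tau\exp\Big(-\frac{\eta m}{10t^2}\Big).$$
The last inequality holds for large $m_0$, by~\eqref{ratio} and $m/t^2\geq m^{1/3}$. The upper bound in~\eqref{size} turns it into~(N).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
(i) We use Dinur's PCP theorem of nearly linear size~\cite{Din07}. It provides absolute constants $\eta\in(0,1)$, $\nu\geq1$ and a polynomial-time map that sends a formula with $s$ clauses, $s$ large, to a formula with $m\leq s(\log s)^\nu$ clauses. Satisfiable formulas are sent to satisfiable ones, and the others to formulas of value at most $1-\eta$. Repeating the resulting formula if needed, we may assume that $m\geq s$.

Apply Lemma~\ref{lm:reduction} with $t=\lceil(\log s)^{\nu+1}\rceil$. By~\eqref{size}, we have $\log n=o(s)$, and $\log\log n\geq\frac12\log s$ for large $s$. The latter inequality implies
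$$\frac{\eta}{10Ct\log t}\geq\frac1{(\log\log n)^{\nu+2}}$$
for large $s$. With $c=\nu+2$, a polynomial-time algorithm for $\Gap(d,\gamma)$ would thus decide satisfiability in time $n^{O(1)}=2^{o(s)}$.

(ii) Take $\epsilon$ and $\eta$ from Gap-ETH, and set $t=\lceil C'K\log K\rceil$. For a large enough $C'$, independent of $K$, we have $t\geq t_0$ and
$$(K+C)\,C\,\frac{\log t}{t}\leq\epsilon\log2 .$$
By~\eqref{size}, the reduction followed by an algorithm with running time $O(n^K)$ takes time $O(2^{\epsilon m})$. Since $t\log t=O(K\log^2K)$, the assertion follows from Lemma~\ref{lm:reduction}.

(iii) For a graph on $N$ vertices let $g_{ij}=1$ on the edges, $g_{ij}=-1$ on the non-edges, and $g_{ii}=0$. The parity tensor $\mathcal P$ has the entries $g_{ij}g_{jk}g_{ki}$. For $G(N,1/2)$ it satisfies $\|\mathcal P\|_\sigma\leq\sqrt N(\log N)^{O(1)}$ with probability $1-o(1)$, see~\cite{FK08,BV09}. If the graph has a clique with $\lceil N^{0.49}\rceil$ vertices, the normalized indicator of the clique shows that $\|\mathcal P\|_\sigma\geq s_+:=N^{0.73}$ for large $N$.

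Take the extension of $\mathcal P\otimes e_1\otimes\cdots\otimes e_1$ with the smallest admissible $q$, and choose $\tau$ as in Lemma~\ref{lm:reduction}. Since $n^{1/50}=O(N^{0.2})$, Theorem~\ref{tm:extension} gives~(Y) in the planted case, and~(N) with probability $1-o(1)$ in the other case.
\end{proof}

For $1\leq r\leq n$ define
$$F_r(\calA)=\max_{U_1,\ldots,U_d}\sum_{i=1}^r\calS_{i\ldots i}^2,\qquad
F_{\mathrm{tr}}(\calA)=\max_{U_1,\ldots,U_d}\sum_{i=1}^n\calS_{i\ldots i}.$$
Thus, $F_n=F$ and $F_1(\calA)=\|\calA\|_\sigma^2$, while $F_{\mathrm{tr}}$ is the objective studied in~\cite{BB21}.

\begin{Corollary}\label{cor:approx}
Let $d\geq3$ be fixed and let $r=r(n)\in\{1,\ldots,n\}$ be computable in time $O(n)$. In each of the three cases of Theorem~\ref{tm:main}, under the hypothesis of that case, no algorithm with the stated running time approximates $F_r$ within $\gamma(n)^2/3$, or $F_{\mathrm{tr}}$ within $\gamma(n)/3$.
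\end{Corollary}

\begin{proof}
In the case~(Y) we have $F_r\geq r\tau^2/2$. We also have $F_{\mathrm{tr}}\geq n\tau/2$, because negative diagonal entries can be made positive by changing the signs of columns of $U_1$. In the case~(N) we have $F_r<r\tau^2/\gamma^2$ and $F_{\mathrm{tr}}<n\tau/\gamma$. An approximation within the stated factors separates the two cases.
\end{proof}

Since $\gamma(n)\to\infty$, this contains the three bounds from the introduction. They apply to the Jacobi-type algorithms of~\cite{MVL08,Beg21} whenever these are run for polynomially many cycles with polynomially many digits, for any efficiently computable pivot strategy and initialization.

\begin{Remark}
\upshape For $d=3$ the difficulty is not restricted to the tensors that are farthest from being diagonalizable. The tensor~\eqref{extension} has at most $q^2$ nonzero entries, each bounded by $N^{3/2}\|\calB\|_\sigma$. Hence, Theorem~\ref{tm:extension}(ii) gives $F(\calA)\geq(c_3^*)^2N^{-3}\|\calA\|^2$. For a fixed $\epsilon>0$ we may require $q\geq N^{4/\epsilon}$, which only changes the constant $C$ in Lemma~\ref{lm:reduction}. Assertions~(i) and~(ii) of Theorem~\ref{tm:main} therefore remain true, with $c'$ depending on $\epsilon$, for the tensors that satisfy $F(\calA)\geq n^{-\epsilon}\|\calA\|^2$.
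\end{Remark}

\section{Approximation by deflation}\label{sec:deflation}

We complement the lower bounds by two elementary guarantees. Deflation builds the matrices in~\eqref{decomp} column by column. Let $\calA_j$ be the restriction of $\calA$, in each mode, to the orthogonal complement of the first $j-1$ columns. The $j$th columns are unit vectors in these complements, and $s_j$ denotes the value of $\calA_j$ on them.

\begin{Proposition}\label{pr:deflation}
Let $\calA\in\RR^{n\times\cdots\times n}$ have order $d\geq3$.
\begin{itemize}
\item[(i)] Using $d$ matrix SVDs per step, the columns can be chosen so that
$$\sum_js_j^2\geq\frac{\|\calA\|^2}{dn^{d-2}}\geq\frac{F(\calA)}{dn^{d-2}} .$$
\item[(ii)] If $s_j^2\geq\|\calA_j\|_\sigma^2/\alpha$ for all $j$, then
$$\sum_js_j^2\geq\frac{F(\calA)}{2d^2\alpha\log_2(2n)} .$$
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Let $\rho_j$ be the largest squared singular value among the $d$ matricizations of $\calA_j$. Contract $\calA_j$ with a corresponding left singular vector. The result has order $d-1$ and squared norm $\rho_j$, so one of its fibers has squared norm at least $\rho_j/n^{d-2}$. The singular vector, the normalized fiber and the coordinate vectors that select the fiber give $s_j^2\geq\rho_j/n^{d-2}$. Passing to $\calA_{j+1}$ removes $d$ slices, each of squared norm at most $\rho_j$. Thus, $\|\calA\|^2\leq d\sum_j\rho_j$.

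(ii) Write $\calA$ in the computed bases. The numbers $\sigma_j=\|\calA_j\|_\sigma$ are nonincreasing. For $2^l\leq n$ let $J_l=[2^l,2^{l+1})$, and let $P_l$ be the coordinate projection onto $J_l$. Let $\calX_{l,k}$ consist of the entries of $\calA$ whose smallest index lies in $J_l$, and for which $k$ is the first mode with an index in $J_l$. Then $\calA=\sum_{l,k}\calX_{l,k}$.

Each $\calX_{l,k}$ is a subtensor of $\calA_{2^l}$, so $|\calX_{l,k}(u_1,\ldots,u_d)|\leq\sigma_{2^l}\|P_lu_k\|$ for unit vectors. Summing the squares over orthonormal bases gives $F(\calX_{l,k})\leq2^l\sigma_{2^l}^2$. The function $\sqrt F$ is a maximum of seminorms, so it is subadditive. Therefore,
$$F(\calA)\leq d^2\Big(\sum_l2^{l/2}\sigma_{2^l}\Big)^2\leq d^2\log_2(2n)\sum_l2^l\sigma_{2^l}^2\leq2d^2\log_2(2n)\sum_j\sigma_j^2 .\qedhere$$
\end{proof}

By the first assertion a polynomial factor is attainable, while under Gap-ETH no factor $n^{o(1)}$ is. The second assertion is a counterpart of Theorem~\ref{tm:extension}. A method for the best rank-one approximation yields a method for~\eqref{objective} at the cost of a logarithmic factor. Conversely, an estimate of~\eqref{objective} yields an estimate of the spectral norm at the cost of a polynomial increase in the dimension.

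\section{Symmetric and antisymmetric tensors}\label{sec:structured}

A tensor is symmetric if its form is invariant under all permutations of the arguments. It is antisymmetric if each permutation multiplies the form by the sign of that permutation. For symmetric tensors one often requires $U_1=\cdots=U_d$, and this can lower the maximum, see the example discussed in~\cite[Section 5]{Beg21}. Neither the structure nor this requirement removes the difficulty.

\begin{Theorem}\label{tm:structured}
Theorem~\ref{tm:main} remains true, under the same hypotheses, if the input is restricted to antisymmetric tensors. It also remains true if the input is restricted to symmetric tensors and the case~\emph{(Y)} requires $U_1=\cdots=U_d$.
\end{Theorem}

\begin{proof}
Let $\calB\in\RR^{N\times\cdots\times N}$ be the tensor that is extended in the proof of Theorem~\ref{tm:main}. Split a vector $z\in\RR^{dN}$ into the blocks $z^{(1)},\ldots,z^{(d)}\in\RR^N$. For $e\in\{0,1\}$ define
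$$\calB_e(z_1,\ldots,z_d)=\sum_\pi(\operatorname{sgn}\pi)^e\,\calB\big(z_{\pi(1)}^{(1)},\ldots,z_{\pi(d)}^{(d)}\big),$$
where $\pi$ runs over the permutations of $\{1,\ldots,d\}$. Then $\calB_0$ is symmetric and $\calB_1$ is antisymmetric. Both have entries in $\{-1,0,1\}$ and contain $\calB$ as a subtensor, so
$$\|\calB\|_\sigma\leq\|\calB_e\|_\sigma\leq d!\,\|\calB\|_\sigma .$$
Formula~\eqref{extension} preserves symmetry and antisymmetry. Using $\calB_e$ in place of $\calB$ changes the dimension and the bound on $\|\calA\|_\sigma$ only by factors that depend on $d$. Such factors are absorbed in the proofs of Lemma~\ref{lm:reduction} and Theorem~\ref{tm:main}.

By Banach's theorem~\cite{Ban38}, the spectral norm of a symmetric tensor is attained, up to sign, at $d$ equal unit vectors. Thus, $|\calB_0(z,\ldots,z)|=\|\calB_0\|_\sigma$ for some unit vector $z$. Since
$$\calB_0(z,\ldots,z)=d!\,\calB(z^{(1)},\ldots,z^{(d)}),$$
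we can make this value nonnegative by changing the sign of $z^{(1)}$. Theorem~\ref{tm:extension}(ii) now gives~(Y) with $U_1=\cdots=U_d$.
\end{proof}

It follows that the bounds for $F_r$ in Corollary~\ref{cor:approx} hold for both classes of tensors, and also for the problem with a single orthogonal matrix studied in~\cite{LUC18,LUC19}. In the symmetric case they persist even if the algorithm may use a different matrix in each mode while it is compared only with the best symmetric transformation.

\begin{thebibliography}{99}

\bibitem{AIM14} S.~Aaronson, R.~Impagliazzo, D.~Moshkovitz: \emph{AM with multiple Merlins}. Proc.\ CCC 2014.

\bibitem{Ban38} S.~Banach: \emph{\"Uber homogene Polynome in $(L^2)$}. Studia Math.\ 7 (1938) 36--44.

\bibitem{BBH12} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, Y.~Zhou: \emph{Hypercontractivity, sum-of-squares proofs, and their applications}. Proc.\ STOC 2012.

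\bibitem{Beg21} E.~Begovi\'c Kova\v{c}: \emph{Convergence of a Jacobi-type method for the approximate orthogonal tensor diagonalization}. arXiv:2109.03722.

\bibitem{BB21} E.~Begovi\'c Kova\v{c}, A.~Bok\v{s}i\'c: \emph{Trace maximization algorithm for the approximate tensor diagonalization}. arXiv:2111.01466.

\bibitem{BH13} F.~Brand\~ao, A.~Harrow: \emph{Quantum de Finetti theorems under local measurements with applications}. Proc.\ STOC 2013.

\bibitem{BKRW17} M.~Braverman, Y.~K.~Ko, A.~Rubinstein, O.~Weinstein: \emph{ETH hardness for densest-$k$-subgraph with perfect completeness}. Proc.\ SODA 2017.

\bibitem{BV09} S.~C.~Brubaker, S.~Vempala: \emph{Random tensors and planted cliques}. Proc.\ APPROX-RANDOM 2009.

\bibitem{CC09} E.~Carlen, D.~Cordero-Erausquin: \emph{Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities}. Geom.\ Funct.\ Anal.\ 19 (2009) 373--405.

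\bibitem{CS09} J.~Chen, Y.~Saad: \emph{On the tensor SVD and the optimal low rank orthogonal approximation of tensors}. SIAM J.\ Matrix Anal.\ Appl.\ 30 (2009) 1709--1734.

\bibitem{Com94} P.~Comon: \emph{Independent component analysis, a new concept?} Signal Process.\ 36 (1994) 287--314.

\bibitem{CT06} T.~Cover, J.~Thomas: \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{Din07} I.~Dinur: \emph{The PCP theorem by gap amplification}. J.\ ACM 54 (2007), Article 12.

\bibitem{Din16} I.~Dinur: \emph{Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover}. ECCC Report TR16-128, 2016.

\bibitem{FK08} A.~Frieze, R.~Kannan: \emph{A new approach to the planted clique problem}. Proc.\ FSTTCS 2008.

\bibitem{HM13} A.~Harrow, A.~Montanaro: \emph{Testing product states, quantum Merlin--Arthur games and tensor optimization}. J.\ ACM 60 (2013), Article 3.

\bibitem{HBKI26} M.~Hellgren, E.~Begovi\'c Kova\v{c}, H.~O.~Karlsson, R.~Iakymchuk: \emph{An HPC approach to accelerate tensor decompositions}. arXiv:2608.24307.

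\bibitem{HL13} C.~Hillar, L.-H.~Lim: \emph{Most tensor problems are NP-hard}. J.\ ACM 60 (2013), Article 45.

\bibitem{IP01} R.~Impagliazzo, R.~Paturi: \emph{On the complexity of $k$-SAT}. J.\ Comput.\ System Sci.\ 62 (2001) 367--375.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, F.~Zane: \emph{Which problems have strongly exponential complexity?} J.\ Comput.\ System Sci.\ 63 (2001) 512--530.

\bibitem{KB09} T.~G.~Kolda, B.~W.~Bader: \emph{Tensor decompositions and applications}. SIAM Rev.\ 51 (2009) 455--500.

\bibitem{LUC18} J.~Li, K.~Usevich, P.~Comon: \emph{Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization}. SIAM J.\ Matrix Anal.\ Appl.\ 39 (2018) 1--22.

\bibitem{LUC19} J.~Li, K.~Usevich, P.~Comon: \emph{On approximate diagonalization of third order symmetric tensors by orthogonal transformations}. Linear Algebra Appl.\ 576 (2019) 324--351.

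\bibitem{LN97} R.~Lidl, H.~Niederreiter: \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.

\bibitem{Man17} P.~Manurangsi: \emph{Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph}. Proc.\ STOC 2017.

\bibitem{MR17} P.~Manurangsi, P.~Raghavendra: \emph{A birthday repetition theorem and complexity of approximating dense CSPs}. Proc.\ ICALP 2017.

\bibitem{MVL08} C.~D.~Moravitz Martin, C.~F.~Van Loan: \emph{A Jacobi-type method for computing orthogonal tensor decompositions}. SIAM J.\ Matrix Anal.\ Appl.\ 30 (2008) 1219--1232.

\bibitem{MS65} T.~S.~Motzkin, E.~G.~Straus: \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}. Canad.\ J.\ Math.\ 17 (1965) 533--540.

\bibitem{THZ26} R.~Tang, Y.~Han, A.~R.~Zhang: \emph{From reverse detection--estimation gaps to computational lower bounds for norm approximation}. arXiv:2604.00966.

\end{thebibliography}

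\end{document}
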